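\documentclass[journal,comsoc]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm,bbm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ecom}{e_{\mathrm{com}}^{t}}
\newcommand{\evar}{e_{\mathrm{var}}^{t}}
\newcommand{\tevar}{\tilde{e}_{\mathrm{var}}^{t}}

\begin{document}

\title{Convergence of Probabilistically Scheduled Over-the-Air Federated Learning Without Variance Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (FL) with probabilistic device scheduling trains a model with gradients that are perturbed three times: by mini-batch sampling, by scheduling, and by channel noise. Sun, Lin, Mao, Jin, and Zhang quantified these effects in a convergence theorem for their PO-FL framework. The standard proof of such a theorem merges the three errors into one gradient estimate and then takes its second moment apart again. In this paper, we give a simpler proof that does neither. We remove the errors from the updated model one at a time, latest first, and bound the cost of each removal by the same smoothness inequality. What remains is an exact gradient step. The argument is a chain of four inequalities followed by a telescoping sum, and no product of two errors appears in it. It yields the non-convex theorem over the full range of learning rates, with the weights $1+\alpha$ and $1+1/\alpha$ both reduced to one. The first two inequalities of the chain also lead to the convex theorem.
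\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning (FL) \cite{fedavg} allows devices at the wireless edge to train a common model while their data stay local. Its price is the repeated upload of high-dimensional updates. Over-the-air computation (AirComp) lowers this price by letting the devices transmit simultaneously, so that the channel itself adds up their updates \cite{zhu2020broadband,yang2020federated}. The sum is received in noise, however, and its accuracy depends on which devices transmit.

Probabilistic scheduling limits participation without biasing the aggregate. Each selected update is divided by its selection probability, as in classical survey sampling \cite{ht}. Ren \textit{et al.} \cite{ren} and Chen \textit{et al.} \cite{chen} optimized such probabilities for FL. Sun \textit{et al.} \cite{sun} combined probabilistic scheduling with AirComp in the PO-FL framework. Their main theorem \cite[Theorem~1]{sun} bounds the expected squared gradient norm of a smooth non-convex loss in terms of the communication distortion and the global update variance, and their scheduler is designed from this bound.

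The usual route to such bounds is the analysis of stochastic gradient descent (SGD) by Ghadimi and Lan \cite{gl}; see also \cite{bottou}. It applies smoothness to the entire update, which produces the second moment of the gradient estimate. With several sources of randomness, this moment must then be decomposed. For example, Chen \textit{et al.} \cite{chen} separated the sampling variance from the mini-batch variance, and Zhu \textit{et al.} \cite{zhu2023} employed an orthogonality lemma for martingale differences. Abrar and Michelusi \cite{abrar} combined the SGD argument with a separate three-term variance bound. In \cite{sun}, one of the splits is made by Young's inequality, which introduces a parameter $\alpha$.

A different viewpoint regards a noisy update as an exact gradient step followed by a perturbation. Kleinberg \textit{et al.} \cite{kleinberg} used it to study how SGD escapes local minima. Closest to our argument, Durmus \textit{et al.} \cite[Lemmas~3 and~4]{durmus} analyzed Langevin sampling with convex potentials by bounding the gradient step and the Gaussian perturbation separately. An intermediate model also appears in the convex analysis of \cite[Appendix~C]{sun}. More generally, handling one random increment at a time inside a smooth function is familiar from Lindeberg's replacement method \cite{lindeberg} and from martingale inequalities in smooth normed spaces \cite{pinelis}.

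We borrow this idea, and show that applying it to every random stage of PO-FL makes the decomposition unnecessary. The paper contributes the following:
\begin{itemize}
\item We prove the non-convex theorem of \cite{sun} by four uses of one elementary inequality. Neither the mean nor the second moment of the received gradient estimate is computed, and no result of \cite{sun} is assumed.
\item We obtain a single bound, free of $\alpha$, that implies the original bound for every $\alpha>0$. The same holds for the convex theorem.
\item We reconcile the two definitions of the global update variance that occur in \cite{sun}. The one in its proof is valid for any law of the scheduled set. The one in its statement is valid when the number of scheduled devices is predetermined, as in the scheduler of \cite{sun}, and can fail otherwise.
\end{itemize}

Section \ref{sec:model} sets up the model. Section \ref{sec:pofl} recalls PO-FL and states the convergence results. Section \ref{sec:compare} compares our proof with the standard one, and Section \ref{sec:conclusion} concludes. The whole proof of the main bound consists of Lemma \ref{lem} and Appendix \ref{app:nonconvex}.

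\emph{Notations:} Vectors are set in boldface. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. We write $|\mathcal{S}|$ for the size of a set $\mathcal{S}$, $\mathbbm{1}\{A\}$ for the indicator of an event $A$, and $[T]$ for $\{0,\dots,T-1\}$.

\section{System Model}\label{sec:model}

\subsection{Federated Learning}

We work in the model of \cite{sun}. A server coordinates the devices in $\mathcal{N}\triangleq\{1,\dots,N\}$. Device $i$ holds $m_i$ of the $M$ training samples and has a local loss $f_i:\R^D\to\R$. The global loss
\begin{equation}
f(\bm{w})\triangleq\sum_{i\in\mathcal{N}}\frac{m_i}{M}f_i(\bm{w})
\end{equation}
has a minimizer $\bm{w}^*$. In round $t\in[T]$, every device receives the model $\bm{w}^t$, draws a fresh mini-batch $\bm{\xi}_i$, and computes $\bm{g}_i^t\triangleq\nabla f_i(\bm{w}^t;\bm{\xi}_i)$. With full participation and a perfect channel, the server would obtain
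\begin{equation}
\bar{\bm{g}}^t\triangleq\sum_{i\in\mathcal{N}}\frac{m_i}{M}\bm{g}_i^t .
\end{equation}
It obtains an estimate $\hat{\bm{y}}^t$ instead and, with a prescribed learning rate $\eta^t>0$, sets
\begin{equation}
\bm{w}^{t+1}=\bm{w}^t-\eta^t\hat{\bm{y}}^t .
\end{equation}

\subsection{Over-the-Air Federated Learning}

A set $\mathcal{S}^t\subseteq\mathcal{N}$ of devices transmits with aggregation weights $\rho_i^t$ and power budget $P$, over given channel coefficients $h_i^t\neq0$. The noiseless aggregate and its estimate are\footnote{Since the model is real, we retain the real part of the complex noise. The proofs use only that the retained noise vector has mean zero and mean squared norm at most $D\sigma_z^2$, so any other convention with these properties is also covered.}
\begin{equation}\label{eq:estimate}
\bm{y}^t\triangleq\sum_{i\in\mathcal{S}^t}\rho_i^t\bm{g}_i^t,
\qquad
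\hat{\bm{y}}^t\triangleq\bm{y}^t+c^t\operatorname{Re}(\bm{z}^t).
\end{equation}
Here $\bm{z}^t$ has zero-mean complex Gaussian entries of variance $\sigma_z^2$ and is independent of everything drawn earlier. Its scale is
\begin{equation}
c^t\triangleq\sqrt{\frac{V_{\bm{g}}^t}{P}}\,\max_{i\in\mathcal{S}^t}\frac{\rho_i^t}{|h_i^t|},
\qquad
V_{\bm{g}}^t\triangleq\sum_{i\in\mathcal{S}^t}\rho_i^tV_i^t,
\end{equation}
where $V_i^t$ is the empirical variance of the entries of $\bm{g}_i^t$. We put $c^t=0$ if $\mathcal{S}^t$ is empty. The \emph{communication distortion} of \cite{sun} is
\begin{equation}\label{eq:ecom}
\ecom\triangleq D\sigma_z^2(c^t)^2 .
\end{equation}

\section{The PO-FL Framework and Its Convergence}\label{sec:pofl}

This section specifies how the devices are scheduled and then bounds the training error, first for non-convex and then for convex losses.

\subsection{Framework Description}

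Once the local gradients are computed, the server chooses probabilities $p_i^t\in(0,1]$, which may depend on these gradients, the channels, and the past. Conditionally on all of this, it draws $\mathcal{S}^t$ so that device $i$ is included with probability $p_i^t$. The inclusions of different devices may be arbitrarily dependent. The estimate is \eqref{eq:estimate} with $\rho_i^t=m_i/(Mp_i^t)$.\footnote{This is the estimate of \cite[Algorithm~1]{sun}, which is the subject of the theorems in that paper. The sequential rule of \cite[Section~IV-B]{sun} uses different weights, and we make no claim about it.} The \emph{global update variance} is
\begin{equation}\label{eq:evar}
\evar\triangleq\|\bm{y}^t-\bar{\bm{g}}^t\|_2^2 .
\end{equation}
Each round therefore perturbs the true gradient in three successive stages:
\begin{equation}\label{eq:stages}
\nabla f(\bm{w}^t)\xrightarrow{\text{mini-batches}}\bar{\bm{g}}^t
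\xrightarrow{\text{scheduling}}\bm{y}^t
\xrightarrow{\text{noise}}\hat{\bm{y}}^t .
\end{equation}

\subsection{Convergence Analysis}

The non-convex bound needs only the first two assumptions of \cite{sun}.

\begin{assumption}\label{as:smooth}
($L$-smoothness) Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$. Hence so is $\nabla f$.
\end{assumption}

\begin{assumption}\label{as:sgd}
(Mini-batch gradients) For all $i$ and $\bm{w}$, the error $\nabla f_i(\bm{w};\bm{\xi}_i)-\nabla f_i(\bm{w})$ has mean zero and mean squared norm at most $\sigma^2$.
\end{assumption}

Our tool is the classical quadratic upper bound \cite[Lemma~1.2.3]{nesterov}, together with its average over a zero-mean displacement. For Gaussian displacements, the averaged form is \cite[Lemma~3]{durmus}.

\begin{lemma}\label{lem}
Let $\phi:\R^D\to[0,\infty)$ have a $K$-Lipschitz gradient. For all $\bm{x},\bm{d}\in\R^D$,
\begin{equation}\label{eq:upper}
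\phi(\bm{x}+\bm{d})\le\phi(\bm{x})+\langle\nabla\phi(\bm{x}),\bm{d}\rangle+\frac{K}{2}\|\bm{d}\|_2^2 .
\end{equation}
In particular, if $\bm{x}$ is fixed and $\bm{d}$ is random with mean zero, then
\begin{equation}\label{eq:cost}
\E[\phi(\bm{x}+\bm{d})]\le\phi(\bm{x})+\frac{K}{2}\E\big[\|\bm{d}\|_2^2\big].
\end{equation}
\end{lemma}
\begin{proof}
For $s\in[0,1]$, the derivative of $s\mapsto\phi(\bm{x}+s\bm{d})$ is at most $\langle\nabla\phi(\bm{x}),\bm{d}\rangle+Ks\|\bm{d}\|_2^2$. Integrating gives \eqref{eq:upper}, and taking expectations gives \eqref{eq:cost}.
\end{proof}

The cost in \eqref{eq:cost} does not depend on $\bm{x}$. We can thus undo the stages in \eqref{eq:stages} from right to left without knowing anything about the intermediate models. This gives the main bound.

\begin{theorem}\label{thm:nonconvex}
Suppose that Assumptions \ref{as:smooth} and \ref{as:sgd} hold and that $\eta^t\le1/L$ for all $t\in[T]$. Then, with $\gamma_T\triangleq\sum_{t\in[T]}\eta^t$,
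\begin{align}
&\min_{t\in[T]}\E\big[\|\nabla f(\bm{w}^t)\|_2^2\big]
\le\frac{2}{\gamma_T}\big(\E[f(\bm{w}^0)]-f(\bm{w}^*)\big)\nonumber\\
&\qquad+\frac{L}{\gamma_T}\sum_{t\in[T]}(\eta^t)^2\big(\E[\ecom]+\E[\evar]+\sigma^2\big).\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:nonconvex}.
\end{proof}

To recover \cite[Theorem~1]{sun}, one discrepancy must be addressed. The proof in \cite[Appendix~A]{sun} defines the global update variance by \eqref{eq:evar}, whereas the statement of the theorem prints
\begin{equation}
\tevar\triangleq\big\|\bm{y}^t-|\mathcal{S}^t|\,\bar{\bm{g}}^t\big\|_2^2 .
\end{equation}
The next corollary is that theorem under both definitions.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:nonconvex}, for every $\alpha>0$,
\begin{align}
&\min_{t\in[T]}\E\big[\|\nabla f(\bm{w}^t)\|_2^2\big]
\le\frac{2}{\gamma_T}\big(\E[f(\bm{w}^0)]-f(\bm{w}^*)\big)\nonumber\\
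&\qquad+\frac{L}{\gamma_T}\sum_{t\in[T]}(\eta^t)^2(1+\alpha)\E[\ecom]\nonumber\\
&\qquad+\frac{L}{\gamma_T}\sum_{t\in[T]}(\eta^t)^2\Big(1+\frac1\alpha\Big)\big(\E[\evar]+\sigma^2\big).\label{eq:original}
\end{align}
If $|\mathcal{S}^t|$ is determined before $\mathcal{S}^t$ is drawn, as in \cite[Section~IV]{sun}, then \eqref{eq:original} also holds with $\tevar$ in place of $\evar$.
\end{corollary}
\begin{proof}
Both weights exceed one, so \eqref{eq:main} implies \eqref{eq:original}. For the second claim, condition on everything drawn before $\mathcal{S}^t$. Then $|\mathcal{S}^t|\bar{\bm{g}}^t$ is constant, and $\bm{y}^t$ has mean $\bar{\bm{g}}^t$ by \eqref{eq:centered} below. Among constants, the mean minimizes the mean squared distance to $\bm{y}^t$. Hence $\E[\evar]\le\E[\tevar]$.
\end{proof}

\begin{remark}
The condition on $|\mathcal{S}^t|$ cannot be dropped from the second claim, even if the gradients are bounded. Take $D=1$, $\sigma_z=0$, and three devices with equal data sizes and exact gradients. Let $f_i=f$, where $f(0)=0$ and $f'(w)=\max\{-2,\min\{w,2\}\}$. Then $L=1$, and any $\sigma>0$ is admissible. Schedule the devices independently with probability $1/3$. This makes $y^t=|\mathcal{S}^t|f'(w^t)$ and $\tevar=0$. For $T=2$ and $w^0=\eta^0=\eta^1=1$, we get $w^1=1-|\mathcal{S}^0|\in[-2,1]$, so the left side of \eqref{eq:original} is $\min\{1,\operatorname{Var}|\mathcal{S}^0|\}=2/3$. With $\tevar$, the right side is $1/2+(1+1/\alpha)\sigma^2$, which is smaller for small $\sigma$.
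\end{remark}

We now turn to convex losses, for which the remaining two assumptions of \cite{sun} are used.

\begin{assumption}\label{as:bounded}
(Bounded gradient) Every stochastic gradient has norm at most $G$.
\end{assumption}

\begin{assumption}\label{as:convex}
(Convexity) Every $f_i$ is convex and differentiable.
\end{assumption}

\begin{theorem}\label{thm:convex}
Under Assumptions \ref{as:sgd}--\ref{as:convex}, for any positive learning rates,
\begin{align}
&\min_{t\in[T]}\E[f(\bm{w}^t)]-f(\bm{w}^*)
\le\frac{1}{2\gamma_T}\E\big[\|\bm{w}^0-\bm{w}^*\|_2^2\big]\nonumber\\
&\qquad+\frac{1}{2\gamma_T}\sum_{t\in[T]}(\eta^t)^2\big(\E[\ecom]+\E[\evar]+G^2\big).\label{eq:convex}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:convex}.
\end{proof}

The bound of \cite[Theorem~2]{sun} multiplies $\E[\ecom]$ by $1+\alpha$, $\E[\evar]$ by $1+1/\alpha$, and, as printed, the initial term by $T$. It therefore follows from \eqref{eq:convex} exactly as Corollary \ref{cor} follows from \eqref{eq:main}.

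\section{Comparison with the Standard Proof}\label{sec:compare}

The shortest earlier derivation that we know of combines the SGD argument of \cite{gl} with an exact variance decomposition, in the manner of \cite{chen,abrar}. For PO-FL, it starts from the fact that each stage in \eqref{eq:stages} has a conditionally zero-mean error, and proceeds in five steps:
\begin{enumerate}
\item Compose the three conditional means to show that $\hat{\bm{y}}^t$ is unbiased.
\item Apply \eqref{eq:upper} to the entire update.
\item Split the second moment of $\hat{\bm{y}}^t$ into a squared mean and a variance.
\item Expand the variance and show that the products of different errors have mean zero.
\item Sum over the rounds.
\end{enumerate}
These steps also yield the unit weights in \eqref{eq:main}, so our contribution is the proof rather than the constants.

Our proof starts from the same fact and omits Steps 1, 3, and 4. In exchange, it invokes \eqref{eq:upper} four times instead of once. Each zero-mean property is used exactly once, at the stage where it arises. The standard proof is already elementary, and the saving is confined to its moment calculations, but these occupy much of \cite[Appendix~A]{sun}.

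\begin{remark}
The decomposition in Step 4 is not concealed in Lemma \ref{lem}. The three removals in Appendix \ref{app:nonconvex} stay valid in any norm for which \eqref{eq:upper} holds, provided that the errors are measured in that norm. The decomposition, in contrast, can fail in other norms even as an inequality. For independent uniform signs $\epsilon_1,\epsilon_2$, the errors $(\epsilon_1,0)$ and $(0,\epsilon_2)$ each have squared $\ell_1$-norm $1$, while their sum has squared $\ell_1$-norm $4$.
\end{remark}

\section{Conclusions and Future Works}\label{sec:conclusion}

We proved the convergence bounds of PO-FL by removing the channel noise, the scheduling error, and the mini-batch error from the updated model in turn. This eliminates the variance decomposition. It also shows that $\alpha$ is not needed in the bounds, although it may remain useful as a tuning parameter of the scheduler.

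Any further stage with a conditionally zero-mean error, such as unbiased quantization at the server, adds one line to the proof. Multiple local training steps are different because their drift has a nonzero mean, and an equally short treatment of that case is left for future work.

\appendices

\section{Proof of Theorem \ref{thm:nonconvex}}\label{app:nonconvex}

Subtract a constant so that $f\ge f(\bm{w}^*)=0$. We may assume that the right side of \eqref{eq:main} is finite. Fix $t$, and write $\eta=\eta^t$ and $\kappa=L\eta^2/2$. Then
\begin{align}
&\E[f(\bm{w}^{t+1})]=\E[f(\bm{w}^t-\eta\hat{\bm{y}}^t)]\nonumber\\
&\overset{(\mathrm{a})}{\le}\E[f(\bm{w}^t-\eta\bm{y}^t)]+\kappa\,\E[\ecom]\nonumber\\
&\overset{(\mathrm{b})}{\le}\E[f(\bm{w}^t-\eta\bar{\bm{g}}^t)]+\kappa\,\E[\ecom+\evar]\nonumber\\
&\overset{(\mathrm{c})}{\le}\E[f(\bm{w}^t-\eta\nabla f(\bm{w}^t))]+\kappa\,\E[\ecom+\evar+\sigma^2]\nonumber\\
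&\overset{(\mathrm{d})}{\le}\E\Big[f(\bm{w}^t)-\frac{\eta}{2}\|\nabla f(\bm{w}^t)\|_2^2\Big]+\kappa\,\E[\ecom+\evar+\sigma^2].\label{eq:chain}
\end{align}
Each of (a)--(c) applies \eqref{eq:cost} to $f$, conditionally on everything drawn before the stage being removed. This conditioning fixes the new argument of $f$, which serves as $\bm{x}$, and $\bm{d}$ is $-\eta$ times the error of that stage.
\begin{itemize}
\item In (a), $c^t$ is fixed, so the error $c^t\operatorname{Re}(\bm{z}^t)$ has mean zero and mean squared norm at most $\ecom$.
\item In (b), the gradients and probabilities are fixed, so the error
\begin{equation}\label{eq:centered}
\bm{y}^t-\bar{\bm{g}}^t=\sum_{i\in\mathcal{N}}\frac{m_i}{M}\Big(\frac{\mathbbm{1}\{i\in\mathcal{S}^t\}}{p_i^t}-1\Big)\bm{g}_i^t
\end{equation}
has mean zero. Its squared norm is $\evar$.
\item In (c), the error $\bar{\bm{g}}^t-\nabla f(\bm{w}^t)$ is a convex combination of the errors in Assumption \ref{as:sgd}. It has mean zero and, by convexity of $\|\cdot\|_2^2$, mean squared norm at most $\sigma^2$.
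\end{itemize}
Step (d) is \eqref{eq:upper} with $\bm{x}=\bm{w}^t$ and $\bm{d}=-\eta\nabla f(\bm{w}^t)$, together with $L\eta\le1$.

Since $f\ge0$, induction on $t$ shows that all terms in \eqref{eq:chain} are finite. Summing over $t\in[T]$ and discarding $\E[f(\bm{w}^T)]\ge0$ gives
\begin{align}
&\sum_{t\in[T]}\eta^t\,\E\big[\|\nabla f(\bm{w}^t)\|_2^2\big]\nonumber\\
&\quad\le2\,\E[f(\bm{w}^0)]+L\sum_{t\in[T]}(\eta^t)^2\,\E[\ecom+\evar+\sigma^2].
\end{align}
The left side is at least $\gamma_T\min_{t\in[T]}\E[\|\nabla f(\bm{w}^t)\|_2^2]$, which proves \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

We may assume that the right side of \eqref{eq:convex} is finite. Let $\phi(\bm{x})=\|\bm{x}-\bm{w}^*\|_2^2$, whose gradient is $2$-Lipschitz, and write $\eta=\eta^t$. Steps (a) and (b) of \eqref{eq:chain}, applied to $\phi$, give
\begin{equation}\label{eq:c1}
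\E[\phi(\bm{w}^{t+1})]\le\E[\phi(\bm{w}^t-\eta\bar{\bm{g}}^t)]+\eta^2\,\E[\ecom+\evar].
\end{equation}
Given $\bm{w}^t$, the vector $\bar{\bm{g}}^t$ has mean $\nabla f(\bm{w}^t)$ and norm at most $G$. By \eqref{eq:upper} and then the convexity of $f$,
\begin{align}
&\E[\phi(\bm{w}^t-\eta\bar{\bm{g}}^t)\mid\bm{w}^t]\nonumber\\
&\quad\le\phi(\bm{w}^t)-2\eta\langle\bm{w}^t-\bm{w}^*,\nabla f(\bm{w}^t)\rangle+\eta^2G^2\nonumber\\
&\quad\le\phi(\bm{w}^t)-2\eta\big(f(\bm{w}^t)-f(\bm{w}^*)\big)+\eta^2G^2 .\label{eq:c2}
\end{align}
Insert \eqref{eq:c2} into \eqref{eq:c1}. All terms are again finite by induction. Summing over $t\in[T]$ and discarding $\E[\phi(\bm{w}^T)]\ge0$ gives
\begin{align}
&2\sum_{t\in[T]}\eta^t\big(\E[f(\bm{w}^t)]-f(\bm{w}^*)\big)\nonumber\\
&\quad\le\E[\phi(\bm{w}^0)]+\sum_{t\in[T]}(\eta^t)^2\,\E[\ecom+\evar+G^2].
\end{align}
Bounding each $\E[f(\bm{w}^t)]$ below by the minimum over $[T]$ proves \eqref{eq:convex}. \qed

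\end{document}
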